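# One Opinion Poll Makes the Winner of the Two Phase Investment Game Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two phase investment game of Dhamal, Ben-Ameur, Chahed and Altman, two camps spend their budgets on the nodes of a Friedkin–Johnsen network, and both fix their plans for the two phases in advance. We let the camps see the opinions at the end of the first phase. Giving them equal budgets and allowing randomization, we ask at which budgets each camp wins, that is, has the expected final sum of opinions on its side in equilibrium. Without the poll, the winning budgets form a finite union of intervals that can be computed. With the poll, we characterize them exactly. On any compact interval of positive budgets with rational endpoints, two sets are the winning sets of some network with rational parameters if and only if they are disjoint and effectively open. In particular, there is one fixed network on which no algorithm can determine the winner from the budget. We also show that approximating the value, with the accuracy written in binary, is EXP-complete, and that hardness again holds on one fixed network. The networks we construct are directed and have two layers, non-negative weights, the same bias weightage at every node, and opinions that never leave $[-1,1]$.

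## 1. Introduction

Camps that compete for opinions in a social network seldom spend everything at once. Early spending changes what individuals believe, and this changes how they respond to later spending. Dhamal, Ben-Ameur, Chahed and Altman [1] capture this effect by running the Friedkin–Johnsen dynamics [4] twice. The opinions reached in the first phase become the biases of the second, and a node responds more strongly to the camp that its bias favors. A "good" camp maximizes the final sum of opinions and a "bad" camp minimizes it.

In [1], each camp chooses both of its investments before anything happens. We insert a poll between the phases, which reveals the current opinions to both camps. The dynamics, the budget constraints and the objective stay the same. Our question is the following.

> *If the two camps have the same budget $k$, for which $k$ does the network favor the good camp, and for which $k$ does it favor the bad camp?*

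### 1.1 Motivation

A camp that has kept money in reserve will want to know where opinion stands before spending it. In the model of [1] it has a specific reason to look, because the interim opinions determine the return on each second phase investment.

The poll appears to be a mild change. Once the opinions are known, the second phase is trivial: each camp puts its remaining money on the node with the best return, whatever its rival does. One might therefore expect a few budget thresholds at which the advantage changes hands, as happens without the poll.

However, the best return is a maximum of affine functions of the first phase investments, and the two camps' maxima enter the payoff with opposite signs. We show that this is enough for the first phase to reproduce any continuous piecewise affine zero-sum game with rational coefficients. The budget can then serve as the input to an arbitrary computation.

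### 1.2 Related Work

**Investment games on social networks.** The single phase game is studied in [3] and its two phase versions in [1, 2]. In [1], a camp needs at most one node per phase, and an equilibrium is computed in polynomial time for a finite game on pairs of nodes. We use the model of [1] and its centralities $r_i$ and $s_i$, but not that finite game. Competition over several campaigns under other dynamics is treated by Varma et al. [5], Etesami [6], and Bastopcu, Etesami and Başar [7]. Etesami computes open-loop equilibria and proposes efficient computation of feedback equilibria in his model as a future direction. Gentil and Bhaya [8] study feedback in Friedkin–Johnsen networks with players who look only one step ahead. We know of no published undecidability or EXP-hardness result for these games.

**Continuous zero-sum games.** Games with polynomial payoffs have finitely supported optimal strategies [9], whereas games with rational payoffs need not [10]. For piecewise affine payoffs, Kroupa and Majer [11] give a sufficient condition for finite support, and Kubiš [12] examines the question experimentally.

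**Succinct games.** The value problem is EXP-complete for zero-sum games whose payoffs are given by a circuit [13, 14], and also for Boolean games [15]. These games are finite, so their winner is decidable, and the circuit or formula is part of the input. In our hardness results the network is fixed, and the input consists of the budget and, for approximation, the accuracy.

**Tools.** Several ingredients of our proofs are borrowed. Machines are coded by affine maps as in Moore [16] and Koiran, Cosnard and Garzon [17]. Describing a controlled process by balance equations for its occupation measure goes back to Manne [18]. The expansion of $s(1-s)$ in iterates of the tent map is classical and is used by Yarotsky [19]. The verifier in Section 6 follows the layer by layer approach of Feige and Kilian [20] and of Goldwasser, Kalai and Rothblum [21], and uses the sum-check protocol [22].

### 1.3 Our Contributions

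All networks have rational parameters, the budgets are equal, and the camps may randomize.

- We reduce the game with a poll to a game over first phase investments. (Section 2)
- We show that two-layer networks reproduce exactly every continuous piecewise affine zero-sum game on polytopes with rational data. The budget controls the coefficient of an affine term in the payoff. (Section 3)
- We construct games that read this coefficient as the input of a program. (Section 4)
- We prove that, on a compact interval of positive budgets with rational endpoints, the possible pairs of winning sets are exactly the disjoint pairs of effectively open sets. Hence the winner is undecidable on a fixed network, and equilibria may need infinite support. (Section 5)
- We prove that approximating the value to an accuracy written in binary is EXP-complete, with hardness on a fixed network. This rules out a polynomial time algorithm unconditionally. (Section 6)

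## 2. Our Model

### 2.1 Opinion Dynamics in Two Phases

A *network* consists of a finite node set $V$ and rational numbers $z_i^0,w_{ii}^0,w_{ij},\theta_i$ with $\sum_j|w_{ij}|<1$ for every $i$. Table 1 lists the notation. We write $|x|$ for the $\ell_1$ norm and $\circ$ for the entrywise product.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $z_i^0$, $w_{ii}^0$ | initial bias of $i$, and the weightage $i$ gives to its bias |
| $W=(w_{ij})$ | weightage $i$ gives to the opinion of $j$ |
| $\theta_i$ | weightage $i$ gives to the two camps together |
| $x^{(p)},y^{(p)}$ | investments of the good and bad camps in phase $p$ |
| $z^{(p)}$ | opinions after phase $p$, with $z^{(0)}=z^0$ |
| $\Delta$, $c_i$ | $(I-W)^{-1}$ and $w_{ii}^0z_i^0$ |
| $r_i$, $s_i$ | $\sum_j\Delta_{ji}$ and $\sum_j r_jw_{jj}^0\Delta_{ji}$ |
| $S_k$ | $\{x\ge0:\sum_i x_i\le k\}$, in the dimension given by the context |

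As in [1], phase $p\in\{1,2\}$ ends in the state

$$
z^{(p)}=\Delta\big(w^0\circ z^{(p-1)}+w_g^{(p)}\circ x^{(p)}-w_b^{(p)}\circ y^{(p)}\big),\tag{1}
$$

where

$$
w_{ig}^{(p)}=\tfrac{\theta_i}{2}\big(1+w_{ii}^0z_i^{(p-1)}\big),\qquad
w_{ib}^{(p)}=\tfrac{\theta_i}{2}\big(1-w_{ii}^0z_i^{(p-1)}\big).
$$

Investments are non-negative, and each camp spends at most $k$ over the two phases. The good camp maximizes the expectation of $\sum_iz_i^{(2)}$ and the bad camp minimizes it.

Our constructions use a restricted class of networks. Call a network *simple up to $K$* if the following hold.

1. Its nodes are divided into leaders and followers, and $w_{ij}\ne0$ only if $i$ is a follower and $j$ is a leader.
2. For all $i,j$, we have $w_{ij}\ge0$, $\theta_i\ge0$, $w_{ii}^0=3/4$ and $w_{ii}^0+\sum_jw_{ij}+\theta_i\le1$.
3. All entries of $z^0,z^{(1)},z^{(2)}$ lie in $[-1,1]$ under every play with budgets at most $K$.

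Such networks satisfy all the assumptions made for competing camps in [1].

### 2.2 The Game with a Poll

The camps choose $x=x^{(1)}$ and $y=y^{(1)}$ simultaneously. Both then observe $z^{(1)}$ and choose $x^{(2)}$ and $y^{(2)}$ simultaneously. Each camp remembers its own earlier choice and may randomize.

A zero-sum game with a continuous payoff $f$ on compact metric action sets has a value in mixed strategies, and both players have optimal strategies [23]. We denote this value by $\operatorname{val}f$. On $S_k\times S_k$, define

$$
U_k(x,y)=\sum_jr_jw_{jj}^0z_j^{(1)}
+(k-|x|)\max\big\{0,\max_jr_jw_{jg}^{(2)}\big\}
-(k-|y|)\max\big\{0,\max_jr_jw_{jb}^{(2)}\big\}.\tag{2}
$$

**Proposition 1.** *The game with a poll has the value $\operatorname{Val}(k)=\operatorname{val}U_k$. The first phase parts of its optimal strategies are the optimal strategies of $U_k$. The function $\operatorname{Val}$ is Lipschitz on bounded intervals. Given a network and rationals $k,\varepsilon>0$ in binary, $\operatorname{Val}(k)$ can be approximated within $\varepsilon$ in exponential time.*

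*Proof.* By (1),

$$
\sum_iz_i^{(2)}=\sum_jr_j\big(w_{jj}^0z_j^{(1)}+w_{jg}^{(2)}x_j^{(2)}-w_{jb}^{(2)}y_j^{(2)}\big).
$$

Suppose the good camp puts its remaining money on a node maximizing $r_jw_{jg}^{(2)}$, or spends nothing if this maximum is negative. This rule needs only the poll, and it secures at least $U_k(x,y)$ whatever $y^{(2)}$ is. The corresponding rule for the bad camp holds the payoff to at most $U_k(x,y)$. The first two claims follow.

The entries of $\Delta$ have polynomial bit length. Hence $(k,\hat x,\hat y)\mapsto U_k(k\hat x,k\hat y)$ is Lipschitz on $[0,K]\times S_1\times S_1$, with a computable constant at most exponential in the bit length of the network and $K$. So $\operatorname{Val}$ is Lipschitz. Rounding $\hat x,\hat y$ down to a sufficiently fine grid gives a matrix game of exponential size whose value is within $\varepsilon$ of $\operatorname{Val}(k)$. Linear programming solves this game. ∎

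The same proof applies if the camps also observe each other's first phase investments. We say that the good camp *wins* at $k$ if $\operatorname{Val}(k)>0$, that the bad camp wins if $\operatorname{Val}(k)<0$, and that the game is *drawn* otherwise.

**Remark 1 (the game without a poll).** If both investments are chosen in advance, the payoff is a polynomial of degree at most two in the investments. By Carathéodory's theorem, as in [9], every mixed strategy is equivalent to one whose number of atoms is bounded in terms of $|V|$. The statement that a given camp wins at $k$ is then a first-order formula over the reals. By Tarski's theorem [24], each winning set is a computable finite union of intervals.

## 3. Realizing Piecewise Affine Games by Networks

We first identify a family of payoffs that simple networks produce exactly.

**Proposition 2.** *Let $K>0$. Let $\ell,\zeta_1,\dots,\zeta_N$ be rational affine functions of $(x,y)\in\mathbb R^m\times\mathbb R^m$, with each $\zeta_j$ non-decreasing in $x$ and non-increasing in $y$. On $S_k\times S_k$, put*

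$$
H_k(x,y)=\ell(x,y)+(k-|x|)\max_j\zeta_j(x,y)+(k-|y|)\min_j\zeta_j(x,y).
$$

*There are a network, simple up to $K$, and a rational $\kappa>0$ such that $\operatorname{Val}(k)=\kappa\operatorname{val}H_k$ for all $k\in[0,K]$. Every optimal first phase strategy of the good camp invests only in a designated set of $m$ nodes, and is optimal for $H_k$.*

*Proof.* Index the coordinates of $x$ and $y$ by disjoint sets $G$ and $B$ of size $m$. Write

$$
\zeta_j=e_j+\sum_{i\in G}a_{ji}x_i-\sum_{i\in B}a_{ji}y_i,\qquad
\ell=\ell_0+\sum_{i\in G}\ell_ix_i-\sum_{i\in B}\ell_iy_i,
$$

so that $a_{ji}\ge0$. After multiplying $H_k$ by a positive rational, we may assume $\sum_{j,i}a_{ji}\le1/8$.

Let $\lambda>0$ be a small rational, and put $d_i=\frac32(1+\lambda\ell_i)$ for $i\in G\cup B$. Constants in $O(\cdot)$ below depend only on $\ell$, the $\zeta_j$ and $K$. Every node has $w_{ii}^0=3/4$, and we specify its bias through $c_i=\frac34z_i^0$. The nodes are as follows.

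- Each $i\in G\cup B$ is a leader with $\theta_i=4\lambda/3$. It has $c_i=1/2$ if $i\in G$ and $c_i=-1/2$ if $i\in B$.
- Each $\zeta_j$ gives a *persuadable follower* $j$, with $\theta_j=6\lambda$, $w_{ji}=a_{ji}$ and $c_j=\lambda e_j-\sum_ia_{ji}c_i$.
- Each $i\in G\cup B$ has eight *passive followers* $l$ that listen only to $i$. They have $\theta_l=0$, $w_{li}=\frac18(d_i-\sum_ja_{ji})$ and $c_l=-w_{li}c_i$.
- One isolated node $*$ has $\theta_*=0$ and
$$
c_*=3\lambda^2\ell_0-\sum_{i\in G\cup B}(1+d_i)c_i-\lambda\sum_je_j.
$$

*The network is simple.* Since $|G|=|B|$, we have $c_*=O(\lambda)$. For small $\lambda$, every follower has $|c_j|\le1/8$ and every passive weight lies in $(0,1/4)$. Also, every node satisfies $\frac34+\sum_jw_{ij}+\theta_i\max\{1,K\}\le1$. If the biases entering a phase lie in $[-1,1]$, the campaign term at $i$ has absolute value at most $\theta_iK$. So the new opinions lie in $[-1,1]$, first for the leaders and then for the followers.

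*First phase returns.* As $W^2=0$, we have $\Delta=I+W$. For $i\in G\cup B$, this gives

$$
r_i=1+d_i,\qquad s_i=\tfrac34(1+2d_i)=3+\tfrac94\lambda\ell_i.
$$

Every other node has $r_i=1$ and $s_i=3/4$. Without investments, $z^{(1)}$ equals $c_i$ at the leaders, $\lambda e_j$ at the persuadable followers, $0$ at the passive followers, and $c_*$ at $*$. By the choice of $c_*$, the first term of (2) is

$$
L(x,y)=\tfrac94\lambda^2\ell_0+\sum_{i\in V}s_i\big(w_{ig}^{(1)}x_i-w_{ib}^{(1)}y_i\big).
$$

The weight $w_{ig}^{(1)}$ is $\lambda$ on $G$, $\lambda/3$ on $B$, at most $27\lambda/8$ on the persuadable followers, and $0$ elsewhere. For small $\lambda$, therefore,

$$
s_iw_{ig}^{(1)}=3\lambda+\tfrac94\lambda^2\ell_i\quad(i\in G),\qquad
s_iw_{ig}^{(1)}\le\tfrac{11}{4}\lambda\quad(i\notin G).\tag{3}
$$

The same holds for the bad camp, with $B$ in place of $G$.

*Second phase returns.* At a persuadable follower, $z_j^{(1)}=\lambda\tilde\zeta_j(x,y)$, where $\tilde\zeta_j$ is affine with coefficients $O(1)$. It equals $\zeta_j$ when $x$ is supported on $G$ and $y$ on $B$. The two camps' returns at $j$ are $3\lambda\pm\frac94\lambda^2\tilde\zeta_j$. At a leader, either camp's return is at most

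$$
(1+d_i)\cdot\tfrac{2\lambda}{3}\cdot\tfrac74=\tfrac{35}{12}\lambda+O(\lambda^2),
$$

and at the remaining nodes it is zero. For small $\lambda$, both maxima in (2) are thus attained at persuadable followers, and

$$
U_k=\big[L-3\lambda|x|+3\lambda|y|\big]
+\tfrac94\lambda^2\Big[(k-|x|)\max_j\tilde\zeta_j+(k-|y|)\min_j\tilde\zeta_j\Big].\tag{4}
$$

*Dominance.* Obtain $x'$ from $x$ by setting the coordinates outside $G$ to zero. By (3), this raises the first bracket in (4) by at least $\frac\lambda4|x-x'|$. It changes the rest by $O(\lambda^2)|x-x'|$, uniformly in $y$ and $k\le K$. So for small $\lambda$, the action $x'$ strictly dominates $x$ unless $x'=x$. Likewise, the bad camp invests only in $B$ in the first phase. On the remaining actions, (3) and (4) give $U_k=\frac94\lambda^2H_k$. ∎

Call a function *piecewise affine* if it is built from rational affine functions by finitely many sums, rational multiples, maxima and minima. Every such function has the form $P-Q$, where $P$ and $Q$ are maxima of finitely many rational affine functions. This follows by induction, since a sum of two such maxima is again one, and

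$$
\max\{P_1-Q_1,P_2-Q_2\}=\max\{P_1+Q_2,P_2+Q_1\}-(Q_1+Q_2).
$$

In $H_k$, the maximum and the minimum are multiplied by the camps' remaining budgets. To obtain $P-Q$ exactly, we force both camps to spend the same fixed amount in the first phase.

**Proposition 3.** *Let $X,Y$ be rational polytopes. Let $f$ be piecewise affine and $g$ rational affine on $X\times Y$. Let $0<k_1<k_2$ be rational, and put*

$$
k_0=\frac{k_1}{2},\qquad\rho(k)=\frac{k_0}{k-k_0}.
$$

*There are a network, simple up to $k_2$, and a rational $\kappa>0$ such that*

$$
\operatorname{Val}(k)=\kappa\,(k-k_0)\operatorname{val}\big(f+\rho(k)g\big)\qquad\text{for all }k\in[k_1,k_2].
$$

*Proof.* For large $m$, both polytopes are rational linear images of the simplex $\Sigma=\{x\in\mathbb R^m_{\ge0}:|x|=k_0\}$. So we may assume $X=Y=\Sigma$. Put

$$
t=\sum_ix_i-k_0,\qquad u=\sum_iy_i-k_0,\qquad R=k-k_0\ge k_0,
$$

and write $t^-=\max\{-t,0\}$ and $u^-=\max\{-u,0\}$.

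Write $f=P-Q$ with $P=\max_jp_j$ and $Q=\max_jq_j$. Add a large multiple of $t-u$ to each $p_j$, and subtract it from each $q_j$. This changes nothing on $\Sigma\times\Sigma$, and it makes every $p_j$ and every $-q_j$ non-decreasing in $x$ and non-increasing in $y$.

For rationals $M>0$ and $\varepsilon\in(0,1]$, apply Proposition 2 with $K=k_2$ and

$$
\ell=(M-k_0/2)(t-u)+\varepsilon k_0g.
$$

As the functions $\zeta$, take all of

$$
M+\varepsilon p_j,\qquad M-u+\varepsilon p_j,\qquad-M-\varepsilon q_j,\qquad-M+t-\varepsilon q_j.
$$

They have the required monotonicity. Choose $M$ so large that, on $S_{k_2}\times S_{k_2}$ and for all $\varepsilon\le1$, the first two kinds are positive and the last two are negative. Then $\max\zeta=M+u^-+\varepsilon P$ and $\min\zeta=-M-t^--\varepsilon Q$. Therefore

$$
H_k=-\tfrac{k_0}{2}(t-u)+(R-t)u^--(R-u)t^-+\varepsilon E,
$$

where $E=k_0g+(R-t)P-(R-u)Q$. The function $E$ has an $\ell_1$ Lipschitz constant $\Lambda$ that is independent of $\varepsilon$ and of $k\in[k_1,k_2]$. Fix $\varepsilon$ with $\varepsilon\Lambda<k_0/2$.

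Suppose $y\in\Sigma$, so that $u=0$. Since $R\ge k_0$,

$$
H_k-\varepsilon E=-\tfrac{k_0}{2}t-Rt^-\le-\tfrac{k_0}{2}|t|.
$$

Every $x\in S_k$ has a point $\bar x\in\Sigma$ with $|x-\bar x|=|t|$. Hence $H_k(x,y)<H_k(\bar x,y)$ for all $x\notin\Sigma$ and $y\in\Sigma$. Symmetrically, $H_k(x,y)>H_k(x,\bar y)$ for all $x\in\Sigma$ and $y\notin\Sigma$.

It follows that optimal strategies of the game restricted to $\Sigma\times\Sigma$ are optimal in the whole game. Playing against these strategies shows that every optimal strategy of the whole game is supported on $\Sigma$. Finally, on $\Sigma\times\Sigma$ we have $H_k=\varepsilon R\,(f+\rho(k)g)$. ∎

**Remark 2.** Take $X=Y=\Sigma$, $g=0$ and $f=-|x-x^*|$, where $x^*$ is the center of $\Sigma$. The good camp's only optimal first phase strategy then spreads its money evenly over $m$ nodes. So the one node per phase property of [1] fails when there is a poll.

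## 4. Games That Read the Budget

The budget enters the game of Proposition 3 only through the affine term $\rho g$. We use this term to make a player declare the value of $\rho$, by charging it $(s-\rho)^2$ for declaring $s$. The square is supplied by an auxiliary game. For $s,t,e\in[0,1]$, let

$$
\tau(t)=\min\{2t,2-2t\},\qquad
h(s,t,e)=\frac{\tau(t)+4|t-e|-|\tau(t)-e|}{3}-|s-e|.
$$

Let $\nu_s=\frac34\sum_{n\ge0}4^{-n}\delta_{\tau^n(s)}$, where $\tau^n$ is the $n$th iterate of $\tau$.

**Proposition 4.** *For all $s,t,e\in[0,1]$,*

$$
\int_0^1h(s,t,e')\,de'=s(1-s)=\int h(s,t',e)\,d\nu_s(t').
$$

*Proof.* Put $q(t)=t(1-t)$. The first equality follows from the identities $\int_0^1|t-e|\,de=\frac12-q(t)$ and $4q(t)=\tau(t)+q(\tau(t))$.

The image of $\nu_s$ under $\tau$ is $4\nu_s-3\delta_s$. So the terms containing $e$ cancel in the second integral, which is therefore independent of $e$. Averaging it over $e$ and using the first equality shows that it equals $q(s)$. ∎

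Let $C=[0,1]^3$. A *program* consists of a rational affine input map $\iota:[0,1]\to C$ and finitely many *rules*. A rule consists of injective rational affine maps $T_0,T_1,\dots,T_n:C\to C$, where $n\ge0$, and positive rationals $p_1,\dots,p_n$ with sum at most one.

The rule *applies* at the points $T_0\xi$ with $\xi\in C$. It moves such a point to $T_i\xi$ with probability $p_i$. With the remaining probability the run *exits*, that is, it ends successfully. A point at which no rule applies is *stuck*. A *policy* chooses an applicable rule, whenever there is one, as a function of the history.

We write $D=\partial_1\partial_2\partial_3(\partial_1+\partial_2+\partial_3)$, and $\|\cdot\|_1$ for the $L^1$ norm.

**Proposition 5.** *For every program there are rational polytopes $X,Y$, a piecewise affine $f$ and a rational affine $g$ such that $v(\rho)=\operatorname{val}(f+\rho g)$ has the following properties for all $\rho\in[0,1]$.*

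*(a) We have $v(\rho)\le0$. Equality holds if some policy started at $\iota(\rho)$ never gets stuck and applies at most four rules in expectation.*

*(b) If $v(\rho)=0$, then some policy started at $\iota(\rho)$ never gets stuck.*

*(c) Let $\Phi\not\equiv0$ be a smooth function on $\mathbb R^3$, supported in $C$, with $\Phi(T_0\xi)\le\sum_{i\ge1}p_i\Phi(T_i\xi)$ for every rule and every $\xi\in C$. Then*

$$
v(\rho)\le-\min_{s\in[0,1]}\Big[(s-\rho)^2+\frac{\Phi(\iota(s))}{4\|D\Phi\|_1}\Big].
$$

*Proof.* The maximizer will present the occupation measure of a run, and the minimizer will test its balance equations.

*Test functions.* For $\eta\in[-1,2]^3$, put $\varphi_\eta(\xi)=\max\{0,\min_i(\xi_i-\eta_i)\}$. This is the length of the set of $r\ge0$ with $\eta\le\xi-r\mathbf 1$. For smooth $\Phi$ supported in $[-1,2]^3$, Fubini's theorem gives

$$
\int D\Phi(\eta)\,\varphi_\eta(\xi)\,d\eta
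=\int_0^\infty(\partial_1+\partial_2+\partial_3)\Phi(\xi-r\mathbf 1)\,dr=\Phi(\xi).\tag{5}
$$

*The game.* Number the rules $1,\dots,A$. For a rule $a$ with maps $T_i$ and probabilities $p_i$, define

$$
F_{s,a,\xi}[\Phi]=\tfrac14\Phi(\iota(s))+\sum_{i\ge1}p_i\Phi(T_i\xi)-\Phi(T_0\xi).
$$

For the idle action $a=0$, keep only the first term.

The maximizer chooses $s,t,e'\in[0,1]$, $a\in\{0,\dots,A\}$ and $\xi\in C$. The minimizer chooses $s',t',e\in[0,1]$, $\sigma\in\{-1,1\}$ and $\eta\in[-1,2]^3$. The payoff is

$$
\sigma F_{s,a,\xi}[\varphi_\eta]
+\big[h(s,t,e)+(2\rho-1)s-\rho^2\big]
-\big[h(s',t',e')+(2\rho-1)s'-\rho^2\big].\tag{6}
$$

The terms $\rho^2$ cancel. So (6) has the form $f_{a,\sigma}+\rho g$, where $g=2(s-s')$ and each $f_{a,\sigma}$ is piecewise affine in the continuous variables.

*Removing the discrete variables.* Take a rational $\Lambda\ge2\max|f_{a,\sigma}|$. For $\alpha\in[0,A]$ and $\beta\in[-1,1]$, define

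$$
f=\max_{a,\sigma}\big(f_{a,\sigma}-\Lambda|\alpha-a|-\Lambda|\beta-\sigma|\big)
-\Lambda\min_a|\alpha-a|+\Lambda\min_\sigma|\beta-\sigma|.
$$

This equals $f_{a,\sigma}$ at $(\alpha,\beta)=(a,\sigma)$. Its first term is $\Lambda$-Lipschitz in each of $\alpha$ and $\beta$. So neither player loses by rounding to a nearest discrete choice, and $f+\rho g$ has the same value as (6). We work with (6).

By Proposition 4, the first bracket in (6) has expectation $-(s-\rho)^2$ if $e$ is uniform or if $t\sim\nu_s$. The same holds for the second bracket with the primed variables. Call a strategy of the minimizer *standard* if $e$ is uniform, $s'=\rho$ and $t'\sim\nu_\rho$. Against a standard strategy, a pure action of the maximizer earns

$$
-(s-\rho)^2+\mathbb E_{\sigma,\eta}\,\sigma F_{s,a,\xi}[\varphi_\eta].\tag{7}
$$

*(a)* Taking $\sigma$ to be an independent fair sign in (7) shows that $v(\rho)\le0$.

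Now take a policy as in (a). The maximizer plays $s=\rho$, $t\sim\nu_\rho$ and $e'$ uniform. It plays $(a,\xi)$ with probability one quarter of the expected number of times that rule $a$ is applied at $T_0\xi$, and it idles with the remaining probability. Only countably many points are involved.

Since the policy never gets stuck, every visit to a point is followed by an application of a rule there. Every visit is either the start of the run or the result of a move. Hence $\mathbb E\,F_{s,a,\xi}[\varphi_\eta]=0$ for all $\eta$, and the expected payoff is $(s'-\rho)^2\ge0$.

*(b)* Let $\mu$ be an optimal strategy of the maximizer. Using (7) with a fixed $\eta$ and each of the two signs gives

$$
\mathbb E_\mu(s-\rho)^2+\big|\mathbb E_\mu F_{s,a,\xi}[\varphi_\eta]\big|\le0.
$$

So $s=\rho$ almost surely. By (5), $\mathbb E_\mu F_{s,a,\xi}[\Phi]=0$ for every smooth $\Phi$ supported in $[-1,2]^3$. Such functions determine finite signed measures on $C$.

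Let $\mu_a$ be the measure $\mu(\text{rule }a\text{ is chosen},\ \xi\in\cdot)$. Marking the data of rule $a$ by a superscript, and image measures by $*$, we obtain

$$
\sum_{a\ge1}(T_0^a)_*\mu_a=\tfrac14\delta_{\iota(\rho)}+\sum_{a\ge1}\sum_{i\ge1}p_i^a\,(T_i^a)_*\mu_a.\tag{8}
$$

Let $Z$ be the set of atoms of this measure. The right side shows that $\iota(\rho)\in Z$. By the left side and injectivity, each point of $Z$ equals $T_0^a\xi$ for some $a$ and $\xi$ with $\mu_a(\{\xi\})>0$. By the right side, all its successors $T_i^a\xi$ lie in $Z$. A policy that always chooses such a rule stays in $Z$ and never gets stuck.

*(c)* By (5), $\|D\Phi\|_1>0$. The minimizer uses the standard strategy in which $\eta$ has density $|D\Phi|/\|D\Phi\|_1$ and $\sigma=-\operatorname{sign}D\Phi(\eta)$. By (5), the last term of (7) equals $-F_{s,a,\xi}[\Phi]/\|D\Phi\|_1$. The hypothesis gives $F_{s,a,\xi}[\Phi]\ge\frac14\Phi(\iota(s))$, and the bound follows. ∎

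## 5. The Winning Budgets

### 5.1 Machines as Programs

We use machines with two stacks. These simulate a single-tape Turing machine with constant factor overhead, by keeping the two halves of the tape on the stacks.

A *configuration* is a pair of words $\gamma=(L,R)$. The word $L$ is the state followed by the left stack, and $R$ is the right stack. Both words end with a bottom marker $\bot$ that occurs nowhere else. Pairs of words are concatenated componentwise.

An *instruction* has a left side $u_0$, which lists the state and the two top symbols. It also has outcomes $u_1,\dots,u_n$, with positive rational probabilities $p_1,\dots,p_n$ of sum at most one. It applies to the configurations $u_0\gamma'$ and produces the configuration $u_i\gamma'$ with probability $p_i$.

Identify the states and symbols with the digits $1,\dots,b-1$ in a base $b$. For a word $L=L_1\cdots L_n$, put

$$
T_L(t)=\sum_{i=1}^nL_ib^{-i}+b^{-n}t.
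$$

For a pair of words $\gamma=(L,R)$, put $T_\gamma(\xi)=(T_L(\xi_1),T_R(\xi_2),\xi_3)$. Then $T_{u\gamma}=T_uT_\gamma$. An instruction becomes the rule with maps $T_{u_0},T_{u_1},\dots,T_{u_n}$ and the same probabilities.

The *cell* of a configuration $\gamma$ is $T_\gamma\big((0,1)^2\times[0,1]\big)$. If neither of two words $L,L'$ is a prefix of the other, then $T_L((0,1))$ is disjoint from $T_{L'}([0,1])$. This gives two facts.

- **(F1)** Distinct configurations have disjoint cells, because of the bottom markers.
- **(F2)** A rule applies at a point $T_\gamma\xi$ of the cell of $\gamma$ exactly when its instruction applies to $\gamma$. It then moves the point to $T_{\gamma_i}\xi$, where $\gamma_i$ is the $i$th resulting configuration.

### 5.2 The Characterization

Let $J=[k_1,k_2]$, where $0<k_1<k_2$ are rational. A subset of $J$ is *effectively open* if it equals $J\cap\bigcup_nI_n$ for a computable sequence of open intervals $I_n$ with rational endpoints. The intervals may be empty.

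**Theorem 1.** *For sets $O_g,O_b\subseteq J$, the following are equivalent.*

1. *Some network has $O_g=\{k\in J:\operatorname{Val}(k)>0\}$ and $O_b=\{k\in J:\operatorname{Val}(k)<0\}$.*
2. *Some network that is simple up to $k_2$ has this property.*
3. *The sets $O_g$ and $O_b$ are disjoint and effectively open.*

*Proof.* Clearly 2 implies 1.

Assume 1. The sets are then disjoint. Let $\Lambda>0$ be a rational Lipschitz constant of $\operatorname{Val}$ on $J$. For each rational $k\in J$ and each $n$, use Proposition 1 to approximate $\operatorname{Val}(k)$ within $2^{-n}$. If the approximation exceeds $2^{1-n}$, list the open interval of radius $2^{-n}/\Lambda$ about $k$. The value is positive at every point of $J$ in a listed interval. Every point of $J$ with value above $2^{2-n}$ is covered by an interval listed for that $n$. So $O_g$ is effectively open, and likewise $O_b$.

Now assume 3, and let $O$ be one of the two sets. The map $\rho(\cdot)$ of Proposition 3 is a decreasing fractional linear map with rational coefficients, and it sends $J$ into $(0,1]$. So there is a computable sequence of rational open intervals $I_n$, with union $\Omega$, such that for $k\in J$,

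$$
k\in O\iff\rho(k)\in\Omega.
$$

Consider a deterministic machine that requests binary digits $\beta_1,\beta_2,\dots$ one at a time. After receiving $\beta_n$, it halts if the closed interval

$$
\big[\,0.\beta_1\cdots\beta_n,\ \ 0.\beta_1\cdots\beta_n+2^{-n}\big]
$$

lies inside one of $I_1,\dots,I_n$. Otherwise it requests the next digit. The machine halts exactly when $0.\beta_1\beta_2\cdots\in\Omega$.

We turn this machine into a program. Every instruction has a single outcome, of probability $1/2$, and halting configurations have no instruction. A request for a digit is a pair of instructions, one for each $\beta\in\{0,1\}$. In the rule for the digit $\beta$, we replace the third coordinate $\xi_3$ of the map $T_0$ by $(\beta+\xi_3)/2$. The input map is $\iota(s)=T_{\gamma_0}(\frac12,\frac12,s)$, where $\gamma_0$ is the initial configuration.

At a request, the rule for $\beta$ applies exactly when the current third coordinate $s$ satisfies $2s-\beta\in[0,1]$. It replaces $s$ by $2s-\beta$. At least one of the two rules always applies. Together with (F2), this shows that the runs from $\iota(\rho)$ follow the computations of the machine on binary expansions of $\rho$, until they exit or the machine halts.

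Let $v$ be the function that Proposition 5 gives for this program. If $\rho\notin\Omega$, no run gets stuck, and the expected number of rules applied is two. So $v(\rho)=0$ by part (a). If $\rho\in\Omega$, every policy gets stuck with positive probability. So $v(\rho)<0$ by parts (a) and (b).

Carry out this construction for $O_g$ and $O_b$, obtaining games with values $v_g(\rho)$ and $v_b(\rho)$. Exchange the players of the first game and negate its payoff. Then let the two games be played side by side, on the product action sets, and add their payoffs. The resulting game has the form required by Proposition 3. Its value is $v_b(\rho)-v_g(\rho)$, since products of optimal strategies are optimal. We obtain a network, simple up to $k_2$, with

$$
\operatorname{Val}(k)=\kappa\,(k-k_0)\big(v_b(\rho(k))-v_g(\rho(k))\big)\qquad(k\in J).
$$

Since $O_g$ and $O_b$ are disjoint, this is positive on $O_g$, negative on $O_b$, and zero on the rest of $J$. ∎

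For example, the drawn budgets in $[1,2]$ can be the middle thirds Cantor set of that interval, with its gaps assigned to the two camps by any computable rule.

**Proposition 6.** *There is a fixed network, simple up to $2$, with the following properties.*

*(a) No algorithm that halts on every rational $k\in[1,2]$ names the winner at $k$, even if it may answer arbitrarily when the game is drawn.*

*(b) For some rational $k\in[1,2]$, the bad camp has no optimal first phase strategy with finite support.*

*Proof.* Let $A_g,A_b\subseteq\mathbb N$ be disjoint computably enumerable sets that no decidable set separates. For instance, take the indices of the machines that halt on their own index with output $0$ and with output $1$. Apply Theorem 1 on $[1,2]$ with

$$
O_g=\bigcup_{n\in A_g}\big(1+2^{-n-1},\,1+2^{-n}\big),
$$

and with $O_b$ defined in the same way from $A_b$. An algorithm as in (a), run on the budgets $1+3\cdot2^{-n-2}$, would separate $A_g$ from $A_b$.

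Suppose (b) fails. For rational $k\in[1,2]$, we then have $\operatorname{Val}(k)\le0$ exactly when some finitely supported strategy of the bad camp holds $U_k$ to at most $0$. For each fixed number of atoms, this is decidable by Tarski's theorem [24]. So the rational budgets with $\operatorname{Val}(k)\le0$ can be enumerated. Those with $\operatorname{Val}(k)>0$ can be enumerated by Proposition 1. We could therefore decide whether $\operatorname{Val}(k)>0$, contradicting (a). ∎

## 6. The Complexity of Approximating the Value

Theorem 1 gives no useful bound on the margin of a win. Indeed, the program in its proof survives $T$ steps only with probability $2^{-T}$. To make an exponentially long computation visible in polynomially many digits of the value, we need a different program and part (c) of Proposition 5.

The following proposition is a standard consequence of arithmetization (compare [20, 21]). We include a proof in the form that we need.

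**Proposition 7.** *Every language in EXP has an interactive proof with public coins whose verifier uses polynomial space and exponential time on every run. Members are accepted with probability one for some prover. Non-members are rejected with probability at least $1/2$ for every prover.*

*Proof.* Let a single-tape machine decide inputs of length $n$ within $T=2^{\operatorname{poly}(n)}$ steps and then idle, with its answer in a fixed cell. Regard the state as part of the content of the scanned cell, and use a sufficiently long cyclic tape whose length is a power of two.

Encode pairs (position, content) by strings $i\in\{0,1\}^m$, where $m=\operatorname{poly}(n)$. Let $X_t(i)=1$ if that position has that content at time $t$, and let $X_t(i)=0$ otherwise. Then

$$
X_{t+1}(i)=\sum_{j_1,j_2,j_3\in\{0,1\}^m}A(i,j_1,j_2,j_3)\,X_t(j_1)X_t(j_2)X_t(j_3).\tag{9}
$$

Here $A$ tests that $j_1,j_2,j_3$ describe the three consecutive cells centered at the position of $i$, and that their contents produce the content of $i$. At most one summand is non-zero, so (9) holds over every field.

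Both $A$ and $X_0$ have Boolean formulas of polynomial size, computable from the input in polynomial time. Write these with negations and conjunctions, and replace these operations by $1-x$ and by products. This gives polynomials of total degree at most $d=\operatorname{poly}(n)$.

Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge28mdT$. It can be constructed in polynomial space. Equation (9) extends every $X_t$ to a polynomial on $\mathbb F^m$ of degree at most $d$.

The verifier holds a claimed value of $X_{t+1}$ at one point. It starts with the claim that the answer cell shows acceptance at time $T$. It passes from $t+1$ to $t$ in two steps.

1. It runs the sum-check protocol [22] on (9), whose summand has $3m$ variables and degree at most $4d$. The protocol either rejects or returns a claimed value of the summand at a point $(j_1,j_2,j_3)\in\mathbb F^{3m}$. With an honest prover, a true claim yields a true claim. With any prover, a false claim yields a true claim with probability at most $12md/|\mathbb F|$.
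2. Let $\chi$ be the curve of degree at most two that passes through $j_1,j_2,j_3$ at three fixed parameters. The prover sends a polynomial of degree at most $2d$, claimed to be $X_t(\chi(\cdot))$. The verifier checks the claim from step 1 against the values of this polynomial at the three parameters, and rejects if the check fails. The value of the polynomial at a uniformly random parameter becomes the next claim.

If the claim entering step 2 is false and the check succeeds, the polynomial sent differs from $X_t(\chi(\cdot))$. The next claim is then true with probability at most $2d/|\mathbb F|$.

At $t=0$, the verifier evaluates $X_0$ itself. A false initial claim is accepted with probability at most $14mdT/|\mathbb F|\le1/2$. The verifier stores only counters and polynomially many field elements. ∎

**Theorem 2.** *There are an integer $K>2$ and a fixed network, simple up to $K$, for which the following problem is EXP-hard under polynomial time many-one reductions: given rationals $k\in[2,K]$ and $\varepsilon>0$ in binary, distinguish $\operatorname{Val}(k)=0$ from $\operatorname{Val}(k)\le-\varepsilon$.*

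*Thus approximating the value to an accuracy written in binary is EXP-complete. It cannot be done in polynomial time, even on this network.*

*Proof.* The upper bound is in Proposition 1. For hardness, fix an EXP-complete language, and implement its verifier from Proposition 7 as a two-stack machine in the following way.

- A bit sent by the prover is a choice between two instructions with the same left side.
- A coin toss is an instruction with two outcomes of probability $1/2$.
- Acceptance is an instruction with no outcomes, so the run exits.
- Rejection is a configuration to which no instruction applies.

Apart from coin tosses and acceptance, each of these instructions has one outcome of probability one.

We add a preamble. For an input word $\omega$, the machine starts in $\gamma_0=(L_0,R_0)$, where $L_0$ is the initial state followed by $\bot$, and $R_0=\diamond^N\#\,\omega\bot$. While the top symbol of the right stack is $\diamond$, the machine removes it with probability $1/2$ and exits otherwise. On reaching $\#$, it runs the verifier on $\omega$.

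Choose $N=\operatorname{poly}(|\omega|)$ so that at most $2^N$ instructions are executed from the moment $\#$ is reached. Let $S=\operatorname{poly}(|\omega|)$ bound the lengths of the words in all configurations reachable from $\gamma_0$. In particular, $N\le S$.

Take the input map $\iota(s)=(T_{L_0}(\frac12),s,\frac12)$. Neither this map nor the rules depend on $\omega$. Proposition 5, followed by Proposition 3 with $k_1=2$ and $k_2=K=b+1$, gives a fixed network with

$$
\operatorname{Val}(k)=\kappa\,(k-1)\,v\Big(\frac1{k-1}\Big)\qquad(2\le k\le K).\tag{10}
$$

Given $\omega$, put $\rho=T_{R_0}(\frac12)\in[1/b,1]$ and $k=1+1/\rho$. This budget lies in $[2,K]$ and is computable in polynomial time. The point $\iota(\rho)$ lies in the cell of $\gamma_0$. By (F2), policies started there correspond to provers.

*Members.* If $\omega$ is in the language, the honest prover gives a policy that never gets stuck. Its expected number of rule applications is at most

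$$
\sum_{i=0}^{N-1}2^{-i}+2^{-N}\cdot2^N\le3.
$$

By Proposition 5(a) and (10), $\operatorname{Val}(k)=0$.

*Non-members.* Suppose $\omega$ is not in the language. For each configuration $\gamma$ reachable from $\gamma_0$, let $\pi(\gamma)$ be the minimum, over all policies, of the probability of getting stuck from $\gamma$. Soundness gives $\pi(\gamma_0)\ge2^{-N-1}$. If an instruction applies to $\gamma$ and has results $\gamma_i$, then

$$
\pi(\gamma)\le\sum_ip_i\,\pi(\gamma_i).\tag{11}
$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and equals one on $[\frac14,\frac34]$. Put $\Psi(\xi)=\psi(\xi_1)\psi(\xi_2)\psi(\xi_3)$. Viewing each $T_\gamma$ as an affine bijection of $\mathbb R^3$, define

$$
\Phi(\xi)=\sum_{\gamma\text{ reachable}}\pi(\gamma)\,\Psi(T_\gamma^{-1}\xi).
$$

This function is smooth and non-negative, and each term vanishes outside its own cell.

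We check the hypothesis of Proposition 5(c). It is trivial at points where $\Phi$ vanishes. By (F1), any other point has the form $T_\gamma\xi$ for a unique reachable $\gamma$ whose cell contains it, and $\Phi$ equals $\pi(\gamma)\Psi(\xi)$ there. By (F2), a rule that applies at this point moves it to the points $T_{\gamma_i}\xi$, where $\Phi$ equals $\pi(\gamma_i)\Psi(\xi)$. The required inequality is (11) multiplied by $\Psi(\xi)$.

By a change of variables, the term of $\gamma=(L,R)$ contributes $O(b^{|L|}+b^{|R|})$ to $\|D\Phi\|_1$. There are $2^{O(S)}$ terms, so $\|D\Phi\|_1\le2^{O(S)}$. Moreover, $\Phi(\iota(s))=\pi(\gamma_0)$ whenever $|s-\rho|\le b^{-S}/4$. Proposition 5(c) now gives

$$
v(\rho)\le-\min\Big\{\frac{b^{-2S}}{16},\ \frac{2^{-N-1}}{4\|D\Phi\|_1}\Big\}\le-2^{-cS},
$$

for an integer $c$ independent of $\omega$. By (10), $\operatorname{Val}(k)\le-\varepsilon$ for $\varepsilon=\kappa2^{-cS}$, which has polynomial bit length.

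An approximation within $\varepsilon/3$ distinguishes the two cases. The last claim follows because $\mathrm P\ne\mathrm{EXP}$, by the time hierarchy theorem [25]. ∎

**Remark 3.** Theorem 2 concerns the number of correct digits. On a fixed network with bounded budgets, the grid method of Proposition 1 runs in time polynomial in $1/\varepsilon$ and the bit length of $k$. The theorem shows that $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$. Our networks are large and finely tuned, and we make no claim about typical networks.

## 7. Conclusion

We asked at which common budgets each camp wins the two phase investment game when the interim opinions are public. Without a poll, the winning sets are finite unions of intervals. With one poll, their restrictions to a compact interval of positive budgets with rational endpoints can be any disjoint pair of effectively open sets, and nothing else. The winner is undecidable on one fixed two-layer network, and approximating the value to an accuracy written in binary is EXP-complete on another.

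These results depend on the feature introduced in [1, 2], that a node's bias determines how it responds to each camp. If the weights $w_{ig}$ and $w_{ib}$ were constants, the payoff (2) would be affine and the poll would be of no use.

### Future Work

Our construction uses both camps' reactions to the poll, one for each of the two convex functions $P$ and $Q$. We do not know whether the winner is decidable when only one camp sees the poll, or when the poll reports only the average opinion. The networks we build are directed, and it would be interesting to know whether Theorem 1 holds for symmetric weights. It also remains to find how few nodes suffice for undecidability, and whether equilibria have finite support for generic weights.
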